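# Partially Coordinated Samples for Near-Optimal Estimation of Symmetric Multiple-Set Aggregates

Claude

*Autonomous unpublished manuscript*

## Abstract

*Large collections of sets are often summarized one set at a time, so that aggregates over several sets can later be estimated for any subpopulation of keys. The standard summaries are coordinated samples, which store the same keys repeatedly when the sets overlap. We ask how much better any summary can do.*

*We introduce a sample in which the rank of a key is the product of a shared hash value and a hash value private to the set. For $t$ sets of size $n$ and expected sample size $k$, it gives an unbiased distinct count in which a key that lies in $m$ sets contributes variance $O(n\log t/(km))$. Under full coordination the contribution is about $n/k$.*

*Our main theorem compares this sample with arbitrary $b$-bit summaries and arbitrary estimators. It applies to sums of any symmetric function of a key's memberships, with unit weights and with error guarantees that are affine in the subpopulation. Let $n$ bound the set sizes, with $12\ln(tN)\le n\le N/4$ for a universe of size $N$, and let $tb\le n/8$. Then one sample of $O(b\log t)$ keys per set matches all such guarantees to within an absolute constant. When $N=4n$ the sample fits in $O(b\log t)$ bits, and no summary with this property can use $o(b\log t)$ bits.*

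## 1. Introduction

We study datasets that consist of many sets over a common universe of keys. The sets may be the addresses seen by different routers, the visitors to a site on different days, or the reviewers of different movies. A query names $t$ of the sets, a function of a key's memberships in them, and a subpopulation of keys. Two examples are "how many addresses from this network reached at least one of these routers?" and "how many users from this region were active on at least 20 of the last 90 days?" Each set is summarized separately, before the subpopulation is known.

The usual solution is a *coordinated* sample: one hash function ranks the keys, and each set retains its keys of small rank. Cohen and Kaplan [7] showed how to use more of the retained keys than the $k$ that form a sketch of the union. Their *short* and *long combination* estimators (SCS and LCS) can reduce the variance by a factor of up to $t$.

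This gain shrinks as the overlap grows. If the $t$ sets are equal, their sketches are $t$ copies of one sample, and no estimator can profit from the copies. Independent samples avoid the repetition, but they are poor at telling a key in one set from a key in two [3, 8].

The question is therefore what to store. One would like to know whether some scheme handles all degrees of overlap at once, and whether a summary that is not a sample could do better still.

**Our contributions.** We answer both questions with a single sketch, the *partially coordinated sample* (PCS) of Section 3.

**Estimators.** In Section 4 we derive an unbiased nonnegative estimator for every membership predicate over weighted keys. For a union, the LCS variance of a key is governed by the *largest* sampling rate among the sets that contain it. Ours is governed by the *sum* of these rates, at the cost of a factor $1+\ln t$ in sample size. At equal size, the improvement reaches $\Omega(t/\log t)$.

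**Summaries can be replaced by samples.** Suppose that some scheme with $b$ bits per set estimates an aggregate over every subpopulation $J$ with root mean square error at most $\Delta+c(J)$. Here $c$ charges each key according to its memberships, so the model includes additive error, additive plus relative error, and promises on the data. In Section 5 we prove that a suitable sample of $4b$ keys per set achieves the same error up to an absolute constant. The membership function is arbitrary, the original estimator may be biased and nonlinear, and the constants do not depend on $t$.

**One sketch suffices.** The sample of Section 5 depends on the aggregate and on the guarantee. In Section 6 we remove this dependence for symmetric aggregates, such as unions, thresholds and frequency moments. For a common size bound $n\ge 8tb$, a PCS of $O(b\log t)$ keys matches all guarantees met by $b$-bit schemes, even if each scheme was designed for its own guarantee.

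The theorem extends to several groups of interchangeable sets, and to larger $b$ with an additional error term. For predicates with no symmetry, we compare the PCS with summaries that treat sets of equal size alike and give nonnegative unbiased estimates for single keys.

**A matching lower bound.** In Section 7 we show that the factor $\log t$ is necessary, already for distinct counts. Over a universe of size $4n$, the cost of using one summary for all guarantees is $\Theta(\log t)$, measured in bits.

**Scope.** The optimality results assume unit weights, and Sections 5 and 6.1 assume the size condition (1) below. A guarantee must cover all subpopulations, and may depend only on the size bounds and the memberships of the selected keys. Sample sizes are expected numbers of keys. In a large universe, each key takes up to $\log_2 N$ bits. When the sets are few or nearly disjoint, full coordination can be better by the factor $1+\ln t$.

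We review related work in Section 8 and conclude in Section 9.

## 2. Preliminaries

Let $I$ be a universe of $N$ keys, and let $A_1,\dots,A_t\subseteq I$ be the sets in a query. The *pattern* $x(i)\in\{0,1\}^t$ of a key $i$ lists its memberships. Its *multiplicity* is $m(i)=|x(i)|$, the number of ones in the pattern.

For a function $f$ on patterns with $f(0)=0$ and a *subpopulation* $J\subseteq I$, write
$$f(J)=\sum_{i\in J}f(x(i)).$$
The distinct count is the case $f=\mathrm{OR}$. Hash functions are fully random and are available to the estimator.

From Section 5 on, a dataset obeys known integer size bounds $|A_j|\le n_j$. Except in Section 6.2, we assume that
$$12\ln(tN)\le n_j\le N/4\qquad\text{for all }j.\tag{1}$$

**Summary schemes.** A *$b$-bit scheme* draws a seed $\omega$, independently of the data, and maps each set to a string $M_j=\sigma_j(A_j,\omega)$. For each $j$ and $\omega$, the possible strings form a prefix-free code. For every set that obeys the size bound, the expected length is at most $b$. The maps $\sigma_j$ may differ, and the seed is not counted. An *estimator* is any function $\hat F(J)$ of $J$, $\omega$ and $M_1,\dots,M_t$.

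**Guarantees.** A *guarantee* is a triple $(f,c,\Delta)$, where $\Delta>0$ and $c:\{0,1\}^t\to[0,\Delta]\cup\{\infty\}$ has $c(0)=0$. A scheme *meets* the guarantee if it has an estimator with
$$\Big(\mathrm E\big[(\hat F(J)-f(J))^2\big]\Big)^{1/2}\le\Delta+c(J)$$
for every dataset and every $J$. We call the left side the *error*.

A pattern $x$ is *allowed* if $c(x)<\infty$. Infinite values thus express a promise about the selected keys. The choice $c=\varepsilon f$ expresses relative error for a nonnegative $f$. A variance bound $\sum_{i\in J}\nu(x(i))$ for an unbiased estimator gives a guarantee with $c=\nu/(4\Delta)$ whenever $4\Delta^2\ge\max\nu$.

**Designs and sum estimators.** A *design* is a distribution over subsets $R\subseteq[t]$. Each key $i$ is hashed to an independent copy $R(i)$, and set $j$ stores its keys with $j\in R(i)$. The samples therefore reveal the restriction of $x(i)$ to $R(i)$. A design has *size $k$* if $\Pr[j\in R]\le k/n_j$ for all $j$.

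A *sum estimator* adds a value $a(R,x_R)$ for each key of $J$. For a key with pattern $x$, let
$$\beta(x)=\mathrm E[a]-f(x),\qquad \mu(x)=\mathrm E[(a-f(x))^2].$$
Since keys are independent, the error is at most
$$B+\sqrt V,\qquad\text{where } B=\sum_{i\in J}|\beta(x(i))|,\quad V=\sum_{i\in J}\mu(x(i)).\tag{2}$$

We let $a$ use auxiliary randomness, drawn jointly with $R$ and independently of the data. Averaging over this randomness given $R$ preserves $\beta$ and does not increase $\mu$, so it can always be removed.

**Two standard facts.** If $X$ is binomial, then $\Pr[X\ge2y]\le e^{-y/3}$ for $y\ge\mathrm EX$, and $\Pr[X\le\mathrm EX/2]\le e^{-\mathrm EX/8}$. For a bilinear function on a product of two finite-dimensional convex sets, one of which is compact, $\inf\sup=\sup\inf$ [21].

## 3. Partially coordinated sketches

In this section and the next, keys have weights $w(i)>0$. The sketch has two parameters, $\kappa>0$ and $T\ge1$. One should think of $T$ as a bound on the number of sets in a query.

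> **The PCS of a set $A_j$**
>
> - Let $u(i)$ be a uniform hash value in $[0,1]$, shared by all sets.
> - Let $\tilde v_j(i)$ be an independent uniform hash value, computed from the key and the name of the set. Put $v_j(i)=\max\{\tilde v_j(i),1/T\}$.
> - Store the threshold $\tau_j=\kappa/w(A_j)$. Store each key $i\in A_j$, with its weight, whose rank satisfies
> $$\frac{u(i)\,v_j(i)}{w(i)}\le\tau_j.$$

We say that set $j$ *reveals* key $i$ when this inequality holds, whether or not $i\in A_j$. In that case $i\in A_j$ if and only if $i$ is in the sketch.

For $T=1$ this is a coordinated Poisson sample. For larger $T$, keys with very small $u(i)$ are still revealed by all sets. As $u(i)$ doubles, the fraction of sets that reveal the key halves, until it reaches $1/T$. Each of these scales uses about the same amount of space.

**LEMMA 3.1.** *The expected size of a PCS is at most $\kappa(1+\ln T)$.*

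PROOF. Key $i$ is revealed with probability at most $w(i)\tau_j\,\mathrm E[1/v_j(i)]$. Moreover $\mathrm E[1/v_j(i)]=1+\int_{1/T}^1dv/v=1+\ln T$. Sum over $i\in A_j$. □

With unit weights and the fixed threshold $\tau_j=\kappa/n_j$, we can instead store one membership bit for each revealed key of the universe. This *bitmap form* has expected length at most $(N/n_j)\,\kappa(1+\ln T)$ bits.

## 4. Certificate estimators

Let $P$ be a predicate on patterns with $P(0)=0$. A set $C\subseteq[t]$ is a *certificate* for $x$ if every pattern that agrees with $x$ on $C$ satisfies $P$. We apply inverse-probability weighting, conditioned on the private hash values.

> **Adjusted weight of a key $i$ that appears in some sketch**
>
> - Put $s_j=w(i)\tau_j/v_j(i)$, so that set $j$ reveals $i$ exactly when $u(i)\le s_j$.
> - Scan the revealing sets in decreasing order of $s_j$, until the scanned sets form a certificate.
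> - If they never do, put $a(i)=0$. Otherwise let $\theta$ be the last value scanned, and put $a(i)=w(i)/\min\{1,\theta\}$.

All other keys have $a(i)=0$. The estimate for a subpopulation is the sum of its adjusted weights.

As an example, take four sets with $\tau_j=0.01$ and $T=4$. Suppose that a key of weight 1 lies in $A_1$ and $A_4$, and has $u=0.02$ and $v=(0.9,\,0.25,\,0.6,\,0.4)$. It is revealed by sets 2 and 4, with $s_2=0.04$ and $s_4=0.025$. For the union predicate the scan stops at set 4, and the adjusted weight is 40. Full coordination with these thresholds would miss the key.

**LEMMA 4.1.** *The adjusted weights are independent and nonnegative, and $\mathrm E[a(i)]=w(i)P(x(i))$. If $P(x(i))=1$, then*
$$\mathrm{VAR}[a(i)]=w(i)^2\,\mathrm E\big[(1/\theta-1)^+\big],\qquad \theta=\max_C\min_{j\in C}s_j,$$
*where $C$ ranges over the certificates for $x(i)$.*

PROOF. If $P(x(i))=0$, there is no certificate and $a(i)=0$. Otherwise, define $\theta$ by the formula in the statement. It does not depend on $u(i)$, and the revealing sets form a certificate exactly when $u(i)\le\theta$.

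In that event the key appears in some sketch, because $P(0)=0$, and the scan returns $\theta$. Given the private hash values, the event has probability $\min\{1,\theta\}$. This yields the mean and the variance. Different keys use independent hash values. □

At $T=1$ we recover the Poisson LCS estimator of [7] for unions. For every predicate and every $T$, we have $\theta\ge w(i)\min_j\tau_j$. So at equal thresholds, the variance never exceeds that of the Poisson SCS estimator.

**LEMMA 4.2.** *For the union predicate and every key $i$ of the union,*
$$\mathrm{VAR}[a(i)]\le\Big(1+\frac{m(i)}T\Big)\frac{w(i)}{\sum_{j:\,i\in A_j}\tau_j}.$$

PROOF. Let $j$ range over the sets that contain $i$. Put $\tau_*=\sum_j\tau_j$ and $Y=\min_jv_j(i)/\tau_j$. By Lemma 4.1, the variance is at most $w(i)\,\mathrm EY$.

If $y\tau_j\ge1$ for some $j$, then $\Pr[Y>y]=0$. Otherwise $\Pr[v_j(i)\le y\tau_j]\ge y\tau_j-1/T$ for each $j$. In both cases,
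$$\Pr[Y>y]\le\min\{1,\exp(m(i)/T-y\tau_*)\}.$$
The integral of the right side over $y\ge0$ is $(1+m(i)/T)/\tau_*$. □

Consider $t$ sets of size $n$ with unit weights, and take $T=t$ and $k=\kappa(1+\ln t)$. The distinct count of a subpopulation $J$ of the union then has variance at most
$$2(1+\ln t)\,\frac nk\sum_{i\in J}\frac1{m(i)}.$$
The Poisson LCS estimator with $k$ keys per set has variance $(n/k-1)|J|$.

## 5. From summaries to samples

We convert an arbitrary scheme into a design. We begin with a single key, then treat a random dataset, and finally remove the distribution by a minimax argument.

### 5.1 A single key

For distributions $P_0,P_1$ on a finite set, let $\rho(P_0,P_1)=\sum_M\sqrt{P_0(M)P_1(M)}$.

**LEMMA 5.1.** *Suppose that, given $x\in\{0,1\}^t$, the finite-valued variables $M_1,\dots,M_t$ are independent and $M_j$ has law $P_{j,x_j}$. Let $R$ contain each $j$ independently with probability $q_j=1-\rho(P_{j,0},P_{j,1})^2$. For every function $g(M_1,\dots,M_t)$, there is a function $a(R,x_R)$ that has, for every $x$, the same mean as $g$ and no larger variance.*

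PROOF. First let $t=1$. Let $G_x$ and $\sigma_x^2$ be the mean and variance of $g$ under $P_x$. The unit vectors $e_x=\sqrt{P_x}$ have inner product $\rho$. The vector $d_x=(g-G_x)e_x$ has norm $\sigma_x$ and is orthogonal to $e_x$. Hence $|\langle d_x,e_{1-x}\rangle|\le\sigma_x\sqrt q$, and
$$\rho\,|G_1-G_0|=|\langle d_0,e_1\rangle-\langle d_1,e_0\rangle|\le(\sigma_0+\sigma_1)\sqrt q.\tag{3}$$
Inequality (3) is known; see Nishiyama [18].

If $\rho=0$, the bit is always revealed and we take $a=G_x$. If $\rho=1$, then $G_0=G_1$ and we take this constant.

Otherwise, (3) gives a number $y$ with $|G_x-y|\le\sigma_x\sqrt q/\rho$ for both $x$. Put $a=y$ when the bit is hidden, and $a=y+(G_x-y)/q$ when it is revealed. The mean is $G_x$, and the variance is $(G_x-y)^2\rho^2/q\le\sigma_x^2$.

For general $t$, replace the variables one at a time. At step $j$, apply the case $t=1$ separately for each value of the other $t-1$ current observations. Given $x$, these are independent of the $j$th observation. The conditional mean is unchanged and the conditional variance does not increase. The same then holds for the mean and the variance. □

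Next we bound $q_j$ for a key that is hidden among random keys. Fix a set $A^0$, an integer $d\ge1$ with $|A^0|+d\le n_j$, and a pool $U$ of at least $2d$ keys outside $A^0$.

Draw a uniformly random list $L$ of $2d$ distinct keys from $U$, arranged in $d$ pairs, and let $i$ be its first key. Form $A_j$ by adding to $A^0$ one key from each pair. From the first pair, take $i$ if $x_j=1$ and its partner if $x_j=0$. Make the other choices by fair coins. Let $P_0,P_1$ be the two resulting laws of $M_j$, given $\omega$ and $L$.

**LEMMA 5.2.** *In a $b$-bit scheme, $\mathrm E_{\omega,L}\big[1-\rho(P_0,P_1)^2\big]\le2b/d$.*

PROOF. Make all $d$ choices by independent fair bits $Y_1,\dots,Y_d$. Then
$$\sum_{l=1}^d I(Y_l;M_j\mid\omega,L)\le H(M_j\mid\omega,L)\le b.$$
The pairs are exchangeable, so the first term is at most $b/d$.

The binary entropy function satisfies $H_2(p)\le2\sqrt{p(1-p)}$ [17]. For fixed $\omega$ and $L$, this gives $H(Y_1\mid M_j)\le\rho$, and so $I(Y_1;M_j)\ge1-\rho$. Finally, $1-\rho^2\le2(1-\rho)$. □

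### 5.2 A random dataset

A guarantee may say nothing useful about the query $J=\{i\}$, since $\Delta$ can be much larger than the contribution of one key. We obtain a useful estimate from the average effect of adding $i$ to a large random query.

**LEMMA 5.3.** *Assume (1) and let $K=\lfloor N/2\rfloor$. Let $\pi$ be a distribution on patterns with $K\Pr_\pi[x_j=1]\le n_j/4$ for all $j$. For each $b$-bit scheme there is a design of size $4b$, depending only on the scheme and on $\pi$, with the following property.*

*Suppose that the scheme meets $(f,c,\Delta)$ and that $K\sum_x\pi(x)c(x)\le\Delta$, where sums range over allowed patterns. Then for every function $\xi$ with values in $[-1,1]$, the design has a sum estimator with*
$$\Big|K\sum_x\pi(x)\xi(x)\beta(x)\Big|\le14\Delta,\qquad K\sum_x\pi(x)\mu(x)\le30\Delta^2,$$
*and with $\mu(x)$ finite for all allowed $x$.*

PROOF. *The dataset.* Draw patterns $X_1,\dots,X_K$ independently from $\pi$. Assign them to distinct uniformly random keys $i_1,\dots,i_K$, which we call *planted*. Let $\ell_j$ be the number of planted keys in $A_j$. Define three events:

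- $\mathcal G$: $\ell_j\le n_j/2$ for all $j$.
- $\mathcal E_s$: the same inequalities hold when $i_s$ is not counted.
- $\mathcal G'$: $\ell_j\le n_j$ for all $j$.

Then $\mathcal G\subseteq\mathcal E_s\subseteq\mathcal G'$, and $\mathcal E_s$ is independent of $X_s$. By (1),
$$\Pr[\neg\mathcal G]\le\sum_je^{-n_j/12}\le1/N\le1/10.$$
On $\mathcal G'$, fill each $A_j$ to size $n_j$ with uniformly random unplanted keys, independently for each $j$.

Call an index $s$ allowed if $X_s$ is allowed. All sums over $s$ below are over allowed indices. The total cost $C=\sum_sc(X_s)$ has mean at most $\Delta$. Its variance is at most $\Delta^2$, because finite costs are at most $\Delta$. Thus
$$\mathrm E[\Delta+C]\le2\Delta,\qquad\mathrm E[(\Delta+C)^2]\le5\Delta^2.\tag{4}$$

*The query.* Draw $z$ uniformly from $[-1,1]$. Let $J$ contain each allowed $i_s$ independently with probability $p_s=\frac12+\frac14z\,\xi(X_s)$, and no other keys. Note that $c(J)\le C$. Write $\mathrm E_J$ for the average over $J$ alone. On $\mathcal G'$, define
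$$\mathrm{err}(J)=\hat F(J)-f(J),\qquad \alpha_s=\mathrm E_J\big[\hat F(J\cup\{i_s\})-\hat F(J\setminus\{i_s\})\big].$$
The value $\alpha_s$ depends on $X_s$ only through the summaries. For allowed $s$, its error as an estimate of $f(X_s)$ is
$$\delta_s=\alpha_s-f(X_s)=\mathrm E_J\big[\mathrm{err}(J\cup\{i_s\})-\mathrm{err}(J\setminus\{i_s\})\big].$$
Put $\delta_s=0$ when $s$ is not allowed.

*Squared error.* The standardized indicators of the events $i_s\in J$ are orthonormal under $\mathrm E_J$. The inner product of $\mathrm{err}$ with the $s$th of them is $\sqrt{p_s(1-p_s)}\,\delta_s$. Since $p_s(1-p_s)\ge3/16$, Bessel's inequality gives
$$\sum_s\delta_s^2\le\tfrac{16}3\,\mathrm E_J[\mathrm{err}(J)^2].$$
By the guarantee and (4),
$$\mathrm E\Big[\mathbf 1_{\mathcal G'}\sum_s\delta_s^2\Big]\le27\Delta^2.\tag{5}$$

*Bias.* Fix the dataset and $\omega$, and let $\psi(z)=\mathrm E_J[\mathrm{err}(J)]$. Differentiating the product measure gives $\psi'(z)=\frac14\sum_s\xi(X_s)\delta_s$. So the average of $\sum_s\xi(X_s)\delta_s$ over $z$ equals $2(\psi(1)-\psi(-1))$. By the guarantee and (4),
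$$\Big|\mathrm E\Big[\mathbf 1_{\mathcal G}\sum_s\xi(X_s)\delta_s\Big]\Big|\le8\Delta.$$
Now replace $\mathbf 1_{\mathcal G}$ by $\mathbf 1_{\mathcal E_s}$ in the $s$th term. By Cauchy–Schwarz and (5), the expectation changes by at most
$$\mathrm E\Big[\mathbf 1_{\mathcal G'\setminus\mathcal G}\sum_s|\delta_s|\Big]\le\sqrt{K\Pr[\neg\mathcal G]\cdot27\Delta^2}\le4\Delta.$$
The indices are symmetric and $\Pr[\mathcal E_1]\ge9/10$. We conclude that
$$K\,\big|\mathrm E[\xi(X_1)\delta_1\mid\mathcal E_1]\big|\le14\Delta,\qquad K\,\mathrm E[\delta_1^2\mid\mathcal E_1]\le30\Delta^2.\tag{6}$$

*The design.* Condition on $\mathcal E_1$. Generate the rest of each set $A_j$ as in Lemma 5.2, with the following parameters:

- $A^0$ consists of the planted keys of $A_j$ other than $i_1$.
- $d=n_j-|A^0|$, which is at least $n_j/2$.
- The pool is $I\setminus\{i_2,\dots,i_K\}$, which has at least $2n_j$ keys.

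All lists $L_j$ begin with $i_1$, which is uniform in the pool, and are otherwise drawn independently. For either value of the $j$th bit of $X_1$, this adds the correct number of uniformly random unplanted keys. So the law of the dataset is unchanged.

Let $W$ consist of $z$, $\omega$, the planted keys, the patterns $X_2,\dots,X_K$, and the lists. Then $W$ is independent of $X_1$. Given $W$ and $X_1=x$, the summaries are independent, and the law of $M_j$ depends on $x$ only through $x_j$. Also, $\alpha_1$ is a function of $W$ and the summaries.

Apply Lemma 5.1 to $\alpha_1$ for each value of $W$, and treat $W$ as auxiliary randomness. By Lemma 5.2, the resulting design has
$$\Pr[j\in R]=\mathrm E[q_j]\le4b/n_j.$$
The probabilities $q_j$ do not involve the guarantee, the estimator, or $\xi$.

For each $x$, the new estimator has the same mean as $\alpha_1$ and no larger mean square error. So (6) gives the two bounds. For each allowed $x$, $\delta_1$ is an average of differences of errors with bounded second moments, so $\mu(x)$ is finite. □

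### 5.3 All datasets

Let $\mathcal H$ be the polytope of nonnegative vectors $h$, indexed by allowed patterns, that satisfy
$$\sum_xh_xc(x)\le\Delta,\qquad\sum_xh_x\le N,\qquad\sum_xh_xx_j\le n_j\ \text{ for all }j.$$

**THEOREM 5.4.** *Assume (1). If a $b$-bit scheme meets $(f,c,\Delta)$, then there are a design of size $4b$ and a sum estimator with*
$$\sum_xh_x\big(|\beta(x)|+\mu(x)/\Delta\big)\le177\Delta\qquad\text{for all }h\in\mathcal H.\tag{7}$$
*The error of this estimator is at most $178(\Delta+c(J))$ for every dataset and every $J$.*

PROOF. The finite vectors $(\beta,\mu)$ attained by designs of size $4b$ form a convex set, since auxiliary randomness can choose between two designs. The pairs $(h,g)$ with $h\in\mathcal H$ and $|g_x|\le h_x$ form a compact convex set. Consider the bilinear payoff $g\cdot\beta+h\cdot\mu/\Delta$. Its maximum over $g$ is the left side of (7).

Fix $(h,g)$. Put $\pi(x)=h_x/(4K)$ for allowed $x\ne0$, and give the remaining mass to $0$. Since $N/4\le K$, this is a distribution, and $\pi(0)\ge h_0/(4K)$. Put $\xi(x)=g_x/(4K\pi(x))$ where $\pi(x)>0$, and $\xi(x)=0$ elsewhere.

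Lemma 5.3 applies and gives payoff at most $4(14+30)\Delta=176\Delta$. By the minimax theorem, some single $(\beta,\mu)$ has payoff at most $177\Delta$ against every $(h,g)$. This is (7).

Now take any dataset and any $J$ with $c(J)<\infty$. The vector of pattern counts of $J$, multiplied by $\Delta/(\Delta+c(J))$, lies in $\mathcal H$. Hence
$$B+V/\Delta\le177(\Delta+c(J)).\tag{8}$$
The error bound follows from (2) and $\sqrt V\le V/\Delta+\Delta/4$. □

## 6. Optimality of partial coordination

### 6.1 Symmetric aggregates

A guarantee is *symmetric in $D$ groups* if $[t]$ can be divided into $D$ groups such that the size bounds, $f$ and $c$ are unchanged by permutations within the groups. With a common size bound, if $f$ and $c$ depend only on multiplicity, then $D=1$. A query such as "seen by some router in the east and by none in the west" has $D=2$.

**THEOREM 6.1.** *Assume (1). Consider the PCS with unit weights, $T\ge t$, and $\kappa\ge32\,bD\ln(2D)$. Let $(f,c,\Delta)$ be any guarantee that is symmetric in $D$ groups and is met by some $b$-bit scheme.*

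1. *If $\sum_jb/n_j\le1/8$, the PCS has an estimator with error at most $180(\Delta+c(J))$ for every dataset and every $J$.*
2. *For any $b$, it has an estimator with error at most*
$$180(\Delta+c(J))+\Big(2\sum_{i\in J}f(x(i))^2\Big)^{1/2}.$$

*Both statements also hold for the bitmap form.*

The sketch does not depend on $f$, $c$, $\Delta$, or the division into groups. Only the estimator does. For $D=1$ and $T=t$, an expected size of $23\,b(1+\ln t)$ keys suffices.

PROOF. Take the design and estimator of Theorem 5.4. Relabel the sets by a uniformly random permutation within each group. This averages $\beta$ and $\mu$ over the permutations. Since $\mathcal H$ is invariant under them, (7) and (8) remain true. Then remove the auxiliary randomness from the estimator.

Let group $d$ have $t_d$ sets and size bound $n^{(d)}$, and let $r_d$ be the number of its members in $R$. Given $r=(r_1,\dots,r_D)$, the set $R$ consists of independent uniform subsets of these sizes. We simulate this design from the PCS, separately for each key.

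*Choosing the sizes.* Put $\lambda=8\ln(2D)$ and
$$Z(r)=\lambda\max_d\,r_d\,n^{(d)}/t_d.$$
The design has size $4b$, so $\mathrm EZ\le4\lambda Db\le\kappa$.

List the possible vectors $r$ in decreasing order of $Z$. Give them consecutive subintervals of $[0,1]$, with lengths equal to their probabilities. Choose the vector $r$ whose interval contains the shared hash value $u$. This vector has the correct law, and $u\le\Pr[Z\ge Z(r)]$. Markov's inequality therefore gives
$$u\,Z(r)\le\kappa.$$

*Choosing the sets.* Fix $u$, and consider a group with $r_d\ge1$. Put $y=\kappa/(u\,n^{(d)})$. Then $y\ge\lambda r_d/t_d\ge1/T$. Call a set $j$ of the group *available* if $v_j\le y$. Available sets reveal the key, because $\tau_j\ge\kappa/n_j$. Each set is available independently with probability $\min\{1,y\}$.

If $y\ge1$, all sets of the group are available. Otherwise the number of available sets is binomial with mean at least $\lambda r_d\ge2r_d$. It is less than $r_d$ with probability at most $e^{-\lambda/8}=1/(2D)$.

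So with probability at least $1/2$, every group has enough available sets. This probability is a known function of $u$. When the event occurs, declare *success* after an additional coin toss, biased so that success has probability exactly $1/2$ given $u$.

On success, choose $r_d$ available sets uniformly from each group, and let $R$ be the union of the choices. Success is symmetric within each group and is independent of $u$. Hence, conditioned on success, $R$ has the law of the design.

*The estimate.* Fix a constant $a_0$. Output $a_0+2(a(R,x_R)-a_0)$ on success, and $a_0$ otherwise. The bias is still $\beta(x)$. The mean square error is
$$\mu'(x)=\mu(x)+\mathrm E[(a-a_0)^2]\le3\mu(x)+2(f(x)-a_0)^2.$$

For part 2, take $a_0=0$. The claim follows from (2), (8) and $\sqrt{3V}\le V/\Delta+3\Delta/4$.

For part 1, we have $\Pr[R\ne\emptyset]\le\sum_j4b/n_j\le1/2$. Let $a_0$ be the value of $a$ at $R=\emptyset$. Then $\mu(x)\ge\frac12(f(x)-a_0)^2$, so $\mu'\le7\mu$. The claim follows from (2), (8) and $\sqrt{7V}\le V/\Delta+7\Delta/4$.

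We used only $\tau_j\ge\kappa/n_j$, so the proof covers the bitmap form. □

This estimator may assign nonzero values to keys that appear in no sketch. If $N\ge(\sum_jn_j)^2$, those values can be dropped at an extra error of $36\Delta$.

To see this, apply (7) with $h_0=N$ and all other entries zero, which gives $\mu'(0)\le1239\Delta^2/N$. A key that appears in no sketch receives the value it would receive with pattern $0$. So dropping that value changes its estimate by at most $36\Delta/\sqrt N$ in root mean square. Now apply the theorem to $J\cap\bigcup_jA_j$, which has at most $\sqrt N$ keys.

### 6.2 Arbitrary predicates

The explicit estimator of Section 4 has an optimality property that needs no symmetry in the query.

Call a scheme *anonymous* if $M_j=\sigma(A_j,\omega_0,\omega_j)$ for a single map $\sigma$, where the seeds are independent and $\omega_1,\dots,\omega_t$ are identically distributed. Such a scheme does not know which role a set will play in a query. Coordinated samples, independent samples, and linear sketches with a common matrix are all anonymous.

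**THEOREM 6.2.** *Consider datasets of $t$ sets of size exactly $n\le N/2$, with unit weights, and a predicate $P$ with $P(0)=0$. Suppose that an anonymous $b$-bit scheme gives a nonnegative unbiased estimate of $P(x(i))$ for every dataset and key. Let $\hat V(x)$ be its largest variance over datasets and keys with pattern $x$. If $T\ge t$ and $\kappa\ge6b$, then the certificate estimator satisfies*
$$\mathrm{VAR}[a(i)]\le\hat V(x(i))+1$$
*for every key $i$.*

PROOF. We may assume that $x=x(i)$ satisfies $P$. A *$q$-random* subset of $[t]$ contains each index independently with probability $q$. Let $\Phi(q)$ be the probability that such a subset is a certificate for $x$. Put $\vartheta=\min_C\max_{j\in C}\tilde v_j$, where $C$ ranges over certificates, so that $\Pr[\vartheta\le q]=\Phi(q)$.

We use the familiar sprinkling argument for monotone events [2]. A union of $l$ independent $q$-random subsets is $q'$-random for some $q'\le lq$. Hence $\Pr[\vartheta>lq]\le(1-\Phi(q))^l$. Summing over $l\ge0$ gives
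$$\Phi(q)\,\mathrm E\vartheta\le q.\tag{9}$$

Choose a uniformly random key. Build all $t$ sets around it as in Lemma 5.2, with $A^0=\emptyset$, $d=n$, pool $I$, and lists that are otherwise independent. Given the seeds and lists, apply Lemma 5.1 to the scheme's estimate for this key. Under $x$, the resulting estimator has mean 1 and second moment at most $\hat V(x)+1$.

Under a pattern that violates $P$, the scheme's estimate is almost surely zero, and so is the new one. The new estimator sees only $x_R$. It therefore vanishes almost surely under $x$ unless $R$ is a certificate.

Given $\omega_0$ and the key, anonymity makes the $q_j$ independent and identically distributed. So $R$ is $Q$-random, where $Q$ is their conditional mean. Lemma 5.2 gives $\mathrm EQ\le2b/n$. By Cauchy–Schwarz and (9),
$$1\le(\hat V(x)+1)\,\mathrm E[\Phi(Q)]\le(\hat V(x)+1)\,\frac{2b}{n\,\mathrm E\vartheta}.$$

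For the PCS we have $1/\theta=(n/\kappa)\max\{\vartheta,1/T\}$. Certificates are nonempty, so $\mathrm E\vartheta\ge1/(t+1)\ge1/(2T)$. Lemma 4.1 now gives
$$\mathrm{VAR}[a(i)]\le\frac{3n\,\mathrm E\vartheta}\kappa\le\frac{n\,\mathrm E\vartheta}{2b}\le\hat V(x)+1.\qquad\square$$

## 7. The logarithmic factor is necessary

The PCS spends equal space on each scale of multiplicity. We show that no summary can share its space among these scales.

Let $t\ge2$, let all size bounds equal $n$, and let $N=4n$. For each power of two $m\le t/2$, define the guarantee $\Gamma_m(\varepsilon,\Delta)=(\mathrm{OR},c_m,\Delta/m)$, where
$$c_m(x)=\begin{cases}0&x=0,\\ \infty&0<|x|<m,\\ \varepsilon&|x|\ge m.\end{cases}$$
This asks for the distinct count with relative error $\varepsilon$ and additive error $\Delta/m$. The promise is that every selected key that occurs at all lies in at least $m$ sets.

**THEOREM 7.1.** *Let $0<\varepsilon\le1/112$ and $t/\varepsilon\le\Delta\le\varepsilon n/4$.*

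1. *Each $\Gamma_m(\varepsilon,\Delta)$ is met by a scheme with $2\ln(2/\varepsilon)\cdot n/(\varepsilon\Delta)$ bits.*
2. *A $b$-bit scheme that meets all of them has*
$$b\ge\frac{\lfloor\log_2t\rfloor}{64000}\cdot\frac n{\varepsilon\Delta}.$$

PROOF. *Part 1.* Make each key active with probability $p=m/(2\varepsilon\Delta)\le1$. Each set reveals each active key independently with probability $q=\min\{1,\ln(2/\varepsilon)/m\}$. The bitmap of revealed memberships has expected length $4npq$, which is within the stated bound.

Give weight $1/p$ to each key found in some set. For each allowed key of the union, the bias is at most $\varepsilon/2$ in absolute value and the variance is at most $1/p$. If the true count is $F$, the error is at most
$$\varepsilon F/2+\sqrt{F/p}\le\varepsilon F+\frac1{2\varepsilon p}=\varepsilon F+\Delta/m.$$

*Part 2.* The assumptions give $n\ge4t/\varepsilon^2$, which implies (1). Here $K=2n$.

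For each power of two $m\le t$, put $k_m=\Delta/(2\varepsilon m)$. Let $K\pi$ spread mass $k_m$ uniformly over the patterns of multiplicity $m$, and put the rest of the mass on $0$. The nonzero mass is at most $\Delta/\varepsilon\le n/4$. So Lemma 5.3 provides *one* design, with $\mathrm E|R|\le4bt/n$, that we can use for all $m$.

Fix $m\le t/2$. The cost condition of the lemma holds for $\Gamma_m$, because $\varepsilon\sum_{m'\ge m}k_{m'}\le\Delta/m$. Choose $\xi=-1$ at multiplicity $m$, $\xi=1$ at multiplicity $2m$, $\xi(0)=k_m/(2K\pi(0))$, and $\xi=0$ elsewhere.

Write $\beta_l$ and $\mu_l$ for averages over the patterns of multiplicity $l$. After dividing by $k_m/2$, the lemma gives an estimator $a$, without auxiliary randomness, such that
$$|\beta_0-2\beta_m+\beta_{2m}|\le56\varepsilon\le\tfrac12,\qquad\mu_0+2\mu_m+\mu_{2m}\le120\,\varepsilon\Delta/m.$$

Choose uniformly random disjoint $m$-subsets $S,S'\subseteq[t]$, independently of $R$. Identify patterns with subsets, and evaluate $a$ four times with the same $R$:
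$$Y=a(\emptyset)-a(S)-a(S')+a(S\cup S').$$
The same combination of true values is $-1$. So $|\mathrm EY|\ge1/2$ and $\mathrm E[(Y+1)^2]\le480\,\varepsilon\Delta/m$. Since $\varepsilon\Delta/m\ge2$, we get $\mathrm E[Y^2]\le1000\,\varepsilon\Delta/m$. By Cauchy–Schwarz,
$$\Pr[Y\ne0]\ge\frac m{4000\,\varepsilon\Delta}.$$

If $R$ misses $S$ or misses $S'$, the four terms cancel. Given $|R|=r$, the probability that $R$ meets both is at most $m^2r(r-1)/(t(t-1))\le(mr/t)^2$. Therefore
$$\frac1{4000\,\varepsilon\Delta}\le\mathrm E\Big[\frac1m\min\big\{1,(m|R|/t)^2\big\}\Big].$$

Sum over the $\lfloor\log_2t\rfloor$ values of $m$. For fixed $r\ge1$, the terms with $m\ge t/r$ form a geometric series with sum at most $2r/t$. So do the terms with $m<t/r$. Hence
$$\frac{\lfloor\log_2t\rfloor}{4000\,\varepsilon\Delta}\le\frac{4\,\mathrm E|R|}t\le\frac{16b}n.\qquad\square$$

Call a scheme *$C$-universal for $b$ bits* if it has the following property: for every guarantee $(f,c,\Delta)$ that is symmetric in one group and is met by some $b$-bit scheme, it has an estimator with error at most $C(\Delta+c(J))$.

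**COROLLARY 7.2.** *Fix $C\ge180$. There is a constant $b_0=b_0(C)$ such that, for $t\ge2$, $N=4n$ and $b_0\le b\le n/(8t)$, the smallest scheme that is $C$-universal for $b$ bits has $\Theta(b\log t)$ bits.*

PROOF. Condition (1) holds when $b_0$ is large enough. The upper bound is the bitmap form in Theorem 6.1, with $T=t$.

For the lower bound, put $\varepsilon=1/112$ and $\Delta=2C^2\ln(2C/\varepsilon)\,n/(\varepsilon b)$. For large enough $b_0$, both $(\varepsilon,\Delta)$ and $(\varepsilon/C,\Delta/C)$ satisfy the assumptions of Theorem 7.1.

By part 1 of that theorem, each $\Gamma_m(\varepsilon/C,\Delta/C)$ is met with $b$ bits. A $C$-universal scheme therefore meets every $\Gamma_m(\varepsilon,\Delta)$. By part 2, it has $\Omega\big(b\log t/(C^2\log C)\big)$ bits. □

## 8. Related work

**Estimators for coordinated samples.** The combination estimators of Cohen and Kaplan [7] are our starting point. Dasgupta, Lang, Rhodes and Thaler [11] extended the short combination to a broad class of threshold rules. Ting [22] improved union and intersection estimates.

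Cohen, Kaplan and Sen [10] use inverse probabilities over outcomes that determine the value being estimated, and Section 4 follows this principle. General estimators for a given coordinated scheme are developed in [5, 9]. Our gains come from changing the scheme.

Cohen and Kaplan [8] formulate joint sampling distributions that include our designs. They derive estimators for independent samples with known seeds, in which keys common to two sets already have lower variance. Keys in only one set, however, have variance quadratic in the inverse sampling rate.

**Shared and private randomness.** The idea of combining the two appears in distributed moment estimation [23], in sampling for frequency caps [6], and in sampling for joins [4, 13]. The closest scheme to ours is the universe–Bernoulli sampling of Huang, Yoon, Pettie and Mozafari [13]. It uses one shared rate and one private rate, tuned to the query and to statistics of the data. The PCS superposes such pairs of rates at all scales.

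**Lower bounds for summaries.** Pagh, Stöckel and Woodruff [19] show that min-wise hashing is essentially optimal for intersection size. Liberty, Mitzenmacher, Thaler and Ullman [16] show that sampling is essentially optimal for itemset frequencies.

For distributed distinct counting, Woodruff and Zhang [23] prove worst-case lower bounds. Diakonikolas et al. [12] obtain savings when the sets have few collisions. The savings in Lemma 4.2 occur when the overlap is large.

These results concern particular aggregates. Theorem 5.4 is closer in spirit to the reduction from turnstile algorithms to linear sketches by Li, Nguyen and Woodruff [15], though the model and the proof differ.

**Techniques.** Lemma 5.2 is a standard information-complexity calculation in the style of [1]. Comparing general channels with erasure channels is a known method in information theory [20]. Lemma 5.1 is a version of this comparison that preserves the mean and bounds the variance at every input. Convex duality has long been used to obtain affine estimators of linear functionals; see [14].

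## 9. Conclusion

For unit weights and the guarantees of Section 2, a summary can be replaced by a sample with a comparable number of keys, however many sets a query involves. For symmetric aggregates, one partially coordinated sample serves all such guarantees. Its overhead is logarithmic in the number of sets, and this is optimal in bits when the universe has size $4n$.

Three questions remain open:

- Is there a bottom-$k$ version with exactly unbiased estimates and the same variance bounds?
- What is the optimal overhead in bits for large universes?
- Can the dependence on the number of groups in Theorem 6.1 be reduced when the competing scheme is anonymous?
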